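# Unbiased Offline Evaluation of Online Reinforcement Learning Algorithms with Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evaluator that replays a log to a learning algorithm may run out of data, and the runs that survive are in general a biased sample. Mandel et al. (2016) removed this bias by rejection sampling whole episodes. Their method spends $M$ logged episodes per simulated episode, where $M$ is typically exponential in the horizon $H$. We determine the optimal price, up to a factor $O(\sqrt H)$, for every tabular episodic MDP whose states are reachable. It is governed by a new coverage coefficient $\kappa\le M$, which can be constant when $M=2^H$. We give a state-based evaluator whose output has exactly the online distribution for every finite dataset, and which asymptotically spends $O(\sqrt H\,\kappa)$ logged episodes per simulated episode. No evaluator with this guarantee spends fewer than $\kappa$, and on some MDPs every such evaluator spends $\Omega(\sqrt{H/\log H}\,\kappa)$. If estimates may carry weights, the ordinary concentrability coefficient suffices, and it can be exponentially smaller than $\kappa$.

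## 1 Introduction

Before deploying a reinforcement learning (RL) algorithm, one would like to watch it learn on data that has already been collected. An offline evaluator makes this possible by answering the algorithm's actions with logged transitions. Since the log is finite, the evaluator sometimes has to give up. Runs that enter poorly covered states are abandoned more often, so completed runs can misrepresent the algorithm.

The main theorem of Mandel et al. (2016, Theorem 7.1) shows that one evaluator avoids this problem: per-episode rejection sampling (PERS) with a fixed normalizer $M$. Given that it completes $T$ episodes, its history has exactly the online distribution. However, it needs about $MT$ logged episodes, and with two actions and uniform logging, $M=2^H$ for a general algorithm. Their state-based evaluators exploit the Markov property but remain biased. They identify the removal of that bias as a difficulty, and leave sample complexity as future work.

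We address both questions.

- **Upper bound (Theorem 5.1).** We obtain the conclusion of their Theorem 7.1 from $O(\sqrt H\,\kappa T)$ logged episodes plus a lower-order term. The coefficient $\kappa$ is at most $M$, and at most the inverse of the smallest state-action probability under the sampling policy.
- **Lower bounds (Theorems 6.1 and 6.2).** On every MDP, $(1-o(1))\kappa T$ logged episodes are necessary. The factor $\sqrt H$ cannot be improved by more than $O(\sqrt{\log H})$.
- **Weighted estimates (Theorem 4.1).** A computable weight makes their queue-based evaluator exactly unbiased without consuming more data. This gives the conclusion of their Theorem 7.2 without rejecting whole episodes.

To our knowledge, these are the first nearly matching bounds for exact offline evaluation of learning algorithms in MDPs. The evaluator of Theorem 5.1 is not computationally efficient. That of Theorem 4.1 is.

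## 2 Background and Setting

The state space is a disjoint union of nonempty finite layers $\mathcal S_1=\{s_I\},\mathcal S_2,\dots,\mathcal S_H$. Each state has finitely many actions. A *pair* $x=(s,a)$ with $s\in\mathcal S_h$ has a known set of admissible successors in $\mathcal S_{h+1}\cup\{\bot\}$, where $\mathcal S_{H+1}=\emptyset$. The symbol $\bot$ ends the episode and is always admissible. Without prior knowledge, all successors are admissible. An *edge* is an admissible triple $e=(s,a,y)$, and $E$ is the number of edges.

An environment gives each pair an arbitrary distribution over *outcomes* $(r,y)$, where $r$ is a real reward. We write $P$ both for the true environment and for its transition kernel. A stationary MDP with bounded episode length fits this description once time is added to the state.

The log consists of $N$ independent episodes from a known sampling policy $\pi_e$ with $\pi_e(a|s)>0$. For a kernel $Q$ and a policy $\pi$, let $Q^\pi$ be the law of the edge sequence $\tau$ of one episode. Let $d(s)$, $d(x)$ and $d(e)$ be the visit probabilities under $P^{\pi_e}$, and let $d^\pi$ be those under $P^\pi$. Put

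$$d_{\min}=\min_x d(x),\qquad C=\max_{\pi,\;x:\,d(x)>0}\frac{d^\pi(x)}{d(x)},\qquad M=\max_\tau\prod_{(s,a)\in\tau}\frac1{\pi_e(a|s)}.$$

Here $C$ is the usual concentrability coefficient, and $M$ is the fixed PERS normalizer that is valid for all algorithms.

Let $\mathcal H_T$ be the history of $T$ online episodes of an algorithm $\mathbb A$, including its internal randomness. An evaluator receives the log, $\pi_e$, $\mathbb A$ and $T$. It either *succeeds*, by outputting a $T$-episode history, or *fails*. We consider four properties, compared in Table 1.

1. *Exactness.* For every environment $P$ there is a number $\alpha(P)$ such that $\Pr[\text{output}\in B]=\alpha(P)\Pr[\mathcal H_T\in B]$ for all events $B$. Thus $\alpha(P)$ is the success probability, and given success every statistic of the history is unbiased. This is the conclusion of Theorem 7.1 of Mandel et al. (2016).
2. *Weighted unbiasedness.* The statistic $f$ of the output, multiplied by a weight and replaced by $0$ on failure, has mean $\mathbb E f(\mathcal H_T)$. This is the form of their Theorem 7.2.
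3. *Sample efficiency.* Success is likely even when $N/T$ is small.
4. *Computational efficiency.*

| Evaluator | Guarantee | $N/T$ for large $T$ | Polynomial time in the log size |
|---|---|---|---|
| Queue (Mandel et al. 2016) | biased | $O(C)$ | yes |
| Fixed-$M$ PERS (Mandel et al. 2016) | exact or weighted | $M$ | yes |
| Layer splitting (Section 3) | exact | $O(H/d_{\min})$ | yes |
| **Weighted Queue** | weighted | $O(C)$ | yes |
| **Pooled Queue** | exact | $O(\sqrt H\,\kappa)$ | no |
| **Any exact evaluator** | exact | at least $\kappa$ | |

*Table 1: Guarantees for arbitrary algorithms when $d_{\min}>0$.*

An exact evaluator must reproduce even very unlikely histories with the correct probability. It must also do so in every environment that could have produced the log. The following definition captures both demands.

**Definition.** The *tail coverage coefficient* $\kappa$ is the smallest number such that

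$$\log\mathbb E_{Q^\pi}e^{b(\tau)}\le\kappa\Big(\log\mathbb E_{Q^{\pi_e}}e^{b(\tau)}+\mathrm{KL}(P^{\pi_e}\|Q^{\pi_e})\Big)\tag{1}$$

for all kernels $Q$, all policies $\pi$ and all functions $b\ge0$ on pairs. Here $b(\tau)$ is the sum of $b$ along $\tau$.

**Proposition 2.1.** $C\le\kappa\le\min\{M,\,1/d_{\min}\}$.

The main text gives proof sketches, and the appendix gives full proofs.

## 3 Related work

Replay of learning algorithms began with bandits (Li et al. 2011; Dudík et al. 2012; Mandel et al. 2015). The closest work is Mandel et al. (2016), whose queue-based evaluator is our starting point. Tang et al. (2022) extend state-based replay to rich observations, keeping the rule of stopping at an empty queue. Praharaj et al. (2026) evaluate bandit algorithms in a fitted simulator and obtain asymptotic confidence intervals. Marginalized importance sampling avoids exponential dependence on the horizon (Liu et al. 2018; Xie, Ma, and Wang 2019), but it estimates the value of a fixed policy.

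Sample splitting gives a simple exact baseline. Fill the queues of each layer from a separate $1/H$ share of the log, and proceed only if every queue holds $T$ outcomes. This event is independent of the stored outcomes, and it is likely once $N/T$ is a large enough multiple of $H/d_{\min}$. By Proposition 2.1, our rate is better by a factor of order at least $\sqrt H$. The two-fold subsampling of Li et al. (2024) avoids splitting by layer, but it decouples the data only up to a small failure probability.

Several of our tools are borrowed. Independence between a sampler's output and its running time is called interruptibility (Fill 1998; Crank and Fill 2002). Our weights follow the principle of Horvitz and Thompson (1952). Grünewälder and Obermayer (2009) condition on transition counts to obtain unbiased value estimates. Treating output probabilities as polynomials in the unknown parameters, and extending them to complex values, comes from Bernoulli factories (Keane and O'Brien 1994; Nacu and Peres 2005). Lemma 2 uses a multiplicative form of potential-based shaping (Ng, Harada, and Russell 1999).

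## 4 Weighted Queue Evaluator

Queue stores the logged outcomes of each pair in a queue. It answers each action of $\mathbb A$ with the next stored outcome, and fails if there is none. Its probability of failing depends on the unknown kernel. However, given the number of logged visits to a state, their division among actions has a known law. This is enough to undo the bias.

The *count vector* $v$ of a collection of episodes records the number $v(e)$ of traversals of each edge. We write $v(x)$ and $v(s)$ for the totals at a pair and at a state. If the log has counts $w$ and the simulated history has counts $k\le w$, define

$$\phi_s(k,w)=\Pr\big[Z_a\ge k(s,a)\text{ for all }a\big],\qquad Z\sim\mathrm{Multinomial}\big(w(s),\pi_e(\cdot|s)\big),$$

and let $W(k,w)=\prod_s\phi_s(k,w)^{-1}$. Each $\phi_s$ can be computed by dynamic programming over the actions.

**Algorithm 1: Weighted Queue Evaluator**

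1. Fill the queues, in order, from a log of $n\ge T$ episodes with counts $w$.
2. Run Queue for $T$ episodes. If it fails, set $W=0$ and return the estimate $0$.
3. Otherwise let $\mathcal H$ be its history and $k$ its counts. Set $W=W(k,w)$ and return $Wf(\mathcal H)$.

**Theorem 4.1.** *For every environment, algorithm, $n\ge T$ and integrable $f$, the estimate $\hat f$ of Algorithm 1 satisfies $\mathbb E\hat f=\mathbb Ef(\mathcal H_T)$. It can be coupled with an online run so that*

$$\mathbb E\,|\hat f-f(\mathcal H_T)|\le2\sup|f|\cdot\Pr[\text{Queue fails}].$$

*If $n\ge4CT$, then $\Pr[\text{Queue fails}]\le2Ee^{-nd_{\min}/12}$.*

**Proof Sketch.** Fix all outcomes in advance, which fixes the online run, and reveal the logged actions layer by layer. Each layer's factor in $W$ has conditional mean one.

The weight can be enormous on rare logs, so we make no claim about the variance of $\hat f$.

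## 5 Pooled Queue Evaluator

If $W$ never exceeded $1+\delta$, accepting a run with probability $W/(1+\delta)$ would be exact. We obtain such a bound by averaging $W$ over rearrangements of the log, after discarding the rearrangements that could make the average large. To avoid new bias, the decision to discard uses only data that $\mathbb A$ does not see.

Let $N=2n$. Call the first $n$ episodes the *working half*, with counts $w$. Call the others the *screening half*, with counts $m$. The *pool* $\Pi$ is the multiset of all logged transitions $(s,a,r,y)$.

The conditional law of the log given $\Pi$ does not depend on the environment. Its edge sequences are uniform among those with the given total counts. Independently, the rewards on each edge appear in uniformly random order.

Call an algorithm *reward-blind* if it is deterministic and ignores rewards. There are finitely many such algorithms for $T$ episodes. Condition on the total counts being $m+w$, and consider the event that the screening half has counts $m$ and Queue succeeds on the working half with counts $k$. Let $q(m,k,w)$ be the largest conditional probability of this event over reward-blind algorithms. We say that $m$ *passes* if

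$$q(m,k,w)\,W(k,w)\le\delta(N+1)^{-2E}\quad\text{whenever }W(k,w)>1+\delta.\tag{2}$$

Here $k\le w$ range over all count vectors of $T$ and $n$ episodes, respectively. The test requires no knowledge of $P$.

**Algorithm 2: Pooled Queue Evaluator**

1. Compute the pool $\Pi$.
2. Consider redrawing the log given $\Pi$ and running Algorithm 1 on its working half. For this experiment define the measure
$$\nu_\Pi(B)=\mathbb E\big[W\,\mathbf 1\{m\text{ passes}\}\,\mathbf 1\{\mathcal H\in B\}\mid\Pi\big].$$
3. Output a history according to $\nu_\Pi/(1+2\delta)$. Fail with the remaining probability.

Only finitely many logs and transition sequences are compatible with $\Pi$. Step 2 is therefore a finite, though very large, enumeration using the action probabilities of $\mathbb A$. Internal randomness, if wanted, is then drawn from its conditional law given the transitions.

**Theorem 5.1.** *Let $\delta\in(0,1/3)$ and $N=2n\ge2T$, and let $\mathbb A$ be any algorithm.*

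*(a) Algorithm 2 is well defined and exact.*

*(b) There is a universal constant $c_0$ such that it succeeds with probability at least $1-3\delta$ whenever $d_{\min}>0$ and*

$$N\ge c_0\left(\sqrt H\,\kappa\,T+\frac{HE\log^2(N/\delta)}{d_{\min}}\right).\tag{3}$$

**Proof Sketch.** Test (2) bounds the mass of $\nu_\Pi$ by $1+2\delta$ for every pool. Exactness then follows from Theorem 4.1 and the independence of the two halves. For (b), a large weight requires either unusually heavy demand from $\mathbb A$ or a state that is scarce in the working half. We measure the probability of these events in a model fitted to the pool. Inequality (1) shows that, when $m$ is typical, this probability is small enough to offset the weight.

The evaluator is told neither $\kappa$ nor $d_{\min}$. One can also run it on half of a log, run fixed-$M$ PERS on the other half, and use PERS whenever it succeeds. This combination is exact, and never needs more than twice the data of the better method.

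## 6 Lower Bounds for Exact Evaluators

The next two results apply to all exact evaluators. They allow unlimited computation, and a design tailored to the algorithm and to the environment $P$.

**Theorem 6.1.** *Fix any $P$ and $\pi_e$, and let $0<K<\kappa$. There are a policy $\pi$ and a constant $c>0$ such that every exact evaluator for the algorithm that always follows $\pi$ satisfies $\alpha(P)\le2e^{-cT}$ whenever $N\le KT$.*

**Proof Sketch.** An exact evaluator can never output more visits to a pair than the log contains. If $(Q,\pi,b)$ violates (1) with constant $K$, this makes success exponentially unlikely under $Q$. A change of measure transfers the bound to $P$.

**Theorem 6.2.** *Let each layer have one state with two actions, let $\pi_e$ be uniform, and let $P$ give zero rewards and never end an episode early. Then $\kappa=2$. Yet there is an algorithm for which every exact evaluator with $\alpha(P)\ge1/2$ has*

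$$N\ge T\sqrt{\frac{H-1}{2\log(8H)}}.$$

**Proof Sketch.** The success probability is a polynomial in the probabilities that an episode continues. Exactness makes it small on two circles in the complex plane, and the maximum modulus principle makes it small at $P$.

## 7 Examples

**An exponential gain.** Give each of the first $H-1$ layers one state, and give the last layer $S$ equally likely states. Use two actions, uniform logging and no early stopping. Then $\kappa\le4$ (Appendix A). Per simulated episode, PERS spends $2^H$ logged episodes, layer splitting spends order $HS$, and Pooled Queue spends $O(\sqrt H)$.

**Exactness costs more than weighting.** Let $s_I$ have one action. With probability $\epsilon=(2/3)^{(H-1)/2}$ it leads to a chain of $H-1$ states like that of Theorem 6.2, and otherwise it ends the episode. Then $C=2$, but $\kappa\ge1/(10\epsilon)$ (Appendix A). Weighted Queue needs $N/T=O(1)$, while every exact evaluator needs $N/T=e^{\Omega(H)}$. In particular, $\kappa$ cannot be replaced by $C\cdot\mathrm{poly}(H)$ in (3).

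**No Markov structure.** Suppose each state is reachable and has a unique admissible path from $s_I$, as when states are whole histories. A policy that follows such a path shows that $C=\kappa=M$. By Theorem 6.1, the rate $M$ of PERS is then optimal for general algorithms, including its constant.

## 8 Conclusion

When all states are reachable, exact offline evaluation costs between $\kappa$ and $O(\sqrt H\,\kappa)$ logged episodes per simulated episode. The lower end is attained, and the upper end is attained up to $O(\sqrt{\log H})$. Weighted unbiasedness costs only $O(C)$.

We have not determined the precise rate of each individual MDP within this range. It also remains open whether the additive term in (3) can be freed of $d_{\min}$, and whether an efficient evaluator can match Pooled Queue.

# Appendix

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds up to universal constants.

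## A Basic Facts and Bounds on κ

We use three standard facts about finite distributions (Cover and Thomas 2006, Chapters 2 and 11).

- **(F1)** $\mathbb E_pf\le\mathrm{KL}(p\|p')+\log\mathbb E_{p'}e^f$.
- **(F2)** $\sum(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$, and taking marginals does not increase KL. Hence, if two episode laws have divergence at most $\Delta$ and visit probabilities $d,d'$, then $\sum_s(\sqrt{d(s)}-\sqrt{d'(s)})^2\le H\Delta$.
- **(F3)** A multinomial with $j$ trials and probabilities $p$ on $A$ categories equals a given vector $v$ of total $j$ with probability between $(j+1)^{-A}e^{-j\mathrm{KL}(v/j\|p)}$ and $e^{-j\mathrm{KL}(v/j\|p)}$.

**Proof of Proposition 2.1.** Taking $Q=P$, $b=t\mathbf 1_{\{x\}}$ and $t\downarrow0$ in (1) gives $d^\pi(x)\le\kappa d(x)$.

Since $Q^\pi\le MQ^{\pi_e}$, we have $\mathbb E_{Q^\pi}(e^b-1)\le M\,\mathbb E_{Q^{\pi_e}}(e^b-1)$. Together with $\log(1+Mz)\le M\log(1+z)$, this gives $\kappa\le M$.

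Finally, the left side of (1) is at most $\sum_xb(x)\le\mathbb E_{P^{\pi_e}}b/d_{\min}$. Fact (F1) then gives $\kappa\le1/d_{\min}$. □

**The first example.** Write $b=b'+b''$, where $b''$ is the part on the last two layers. Let $\Lambda''$ be the logarithm of the mean of $e^{b''}$ under $Q$ and $\pi_e$, starting from layer $H-1$. The argument for $\kappa\le M$, applied to those two layers, bounds the left side of (1) by

$$\sum_xb'(x)+4\Lambda''=2\,\mathbb E_{P^{\pi_e}}b'+4\Lambda''.$$

By (F1), applied to the first $H-2$ edges, the bracket in (1) is at least $\mathbb E_{P^{\pi_e}}b'+\Lambda''$. So $\kappa\le4$.

**The second example.** Put $L=H-1$, and let $Q$ lower the entry probability to $\epsilon2^{-L}$. Let $b=\log3$ on one action of each chain state and $b=0$ elsewhere. Let $\pi$ take those actions. The left side of (1) is at least $\log(\epsilon(3/2)^L)\ge L/5$. The bracket is at most $\epsilon+\epsilon L\log2\le2\epsilon L$. So $\kappa\ge1/(10\epsilon)$.

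## B Unbiasedness Proofs

**Proof of Theorem 4.1.** Give each pair an infinite tape of independent outcomes. Give each state $s$ an infinite tape of independent actions drawn from $\pi_e(\cdot|s)$. Generate the log by always reading the next unread entry of the relevant tape. The queue of $x$ then holds the first $w(x)$ entries of its outcome tape.

Separately, run $\mathbb A$ for $T$ episodes, reading the outcome tapes from their beginnings. This is an online run $\mathcal H_T$. Let $k$ be its counts. Queue succeeds exactly when $k(x)\le w(x)$ for all $x$, and then it outputs $\mathcal H_T$.

Condition on the outcome tapes and on the randomness of $\mathbb A$. This fixes $\mathcal H_T$. Reveal the action tapes layer by layer, and suppose that $k(x)\le w(x)$ in all layers before $h$.

For $s\in\mathcal S_h$, the number $w(s)$ is now determined. Also $w(s)\ge k(s)$, because every entry that led $\mathbb A$ to $s$ was read by the log as well. For $h=1$ this inequality is $n\ge T$. Therefore $\phi_s>0$.

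The vectors $w(s,\cdot)$ for $s\in\mathcal S_h$ are conditionally independent multinomials. Hence

$$\prod_{s\in\mathcal S_h}\frac{\mathbf 1\{w(s,\cdot)\ge k(s,\cdot)\}}{\phi_s}$$

has conditional mean one. The product of these factors over $h$, stopped at the first zero, is $W$. Thus $\mathbb E[W\mid\mathcal H_T]=1$, which proves unbiasedness.

Since $W\ge1$ on success and $\mathbb EW=1$, we have $\mathbb E|W-1|=2\Pr[\text{fail}]$. This proves the second claim.

Finally, each online episode visits $x$ with conditional probability at most $Cd(x)$. If $n\ge4CT$, Chernoff bounds give

$$\Pr[k(x)\ge nd(x)/2]\le e^{-nd(x)/12},\qquad\Pr[w(x)\le nd(x)/2]\le e^{-nd(x)/8}.$$

A union bound over pairs finishes the proof. □

**Proof of Theorem 5.1(a).** Fix $\Pi$. List the rewards of each edge in random order, and assign them to the occurrences of that edge in the order of the log. These lists are independent of the edge sequences. Under Queue, the $i$-th traversal of an edge receives the $i$-th reward on its list.

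Once we fix the lists and the randomness of $\mathbb A$, the algorithm therefore acts as a reward-blind one. So the conditional probability of $(m,k)$ given $\Pi$ is at most $q(m,k,w)$, where $w$ is determined by $m$ and $\Pi$.

Runs with $W\le1+\delta$ contribute at most $1+\delta$ to the mass of $\nu_\Pi$. There are at most $(N+1)^{2E}$ pairs $(m,k)$, so by (2) the other runs contribute at most $\delta$. Step 3 is therefore well defined.

By the tower property, the independence of the halves, and Theorem 4.1,

$$\Pr[\text{output}\in B]=\frac{\mathbb E\,\nu_\Pi(B)}{1+2\delta}=\frac{\Pr[m\text{ passes}]}{1+2\delta}\,\Pr[\mathcal H_T\in B].\tag{4}$$

This is exactness. □

## C Sample Efficiency Proofs

### The weight at one state

**Lemma 1.** *Let $\pi,\sigma$ be positive distributions on $A$ actions, and put $\beta_a=\log^+(\sigma_a/\pi_a)$. Let $k\le w$ be nonnegative integer vectors with totals $|k|$ and $j$. Put $\phi=\Pr[\mathrm{Multinomial}(j,\pi)\ge k]$. Then*

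$$\log\frac1\phi\le j\,\mathrm{KL}(w/j\|\sigma)+\sum_{a:\;k_a>(j-|k|)\pi_a}\beta_ak_a+2A\log(j+1).$$

*Proof.* If $j=|k|$, then $w=k$. The claim follows from (F3) and $j\mathrm{KL}(k/j\|\pi)\le j\mathrm{KL}(k/j\|\sigma)+\beta\cdot k$. All terms are zero if $j=0$.

Otherwise choose $t\in[j-|k|,j]$ with $\sum_a\max(k_a,t\pi_a)=j$, which is possible by continuity. Put $\lambda_a=\log^+(k_a/(t\pi_a))$ and $B=\{a:\lambda_a>0\}$. Then $\sum_a\pi_ae^{\lambda_a}=j/t$.

Consider the event that each $a\in B$ is drawn exactly $k_a$ times. It leaves $t\pi(B^c)$ draws for $B^c$. By (F3), with $B^c$ merged into one category, its probability is at least $(j+1)^{-A}e^{-J^*}$, where

$$J^*=\lambda\cdot k-j\log(j/t).$$

Given this event, the counts on $B^c$ are multinomial with means $t\pi_a\ge k_a$. A mode $u$ of this multinomial satisfies $u_{a'}\pi_a\le(u_a+1)\pi_{a'}$ for all $a,a'\in B^c$, strictly when $a'=a$. Summing over $a'$ gives $u_a+1>t\pi_a$, so $u_a\ge k_a$. A mode has probability at least $(j+1)^{-A}$. Thus $\log(1/\phi)\le J^*+2A\log(j+1)$.

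Now put $\xi_a=(\lambda_a-\beta_a)^+$. Since $\sigma_a\le\pi_ae^{\beta_a}$, we have $\sigma_a(e^{\xi_a}-1)\le\pi_a(e^{\lambda_a}-1)$. Hence $\sum_a\sigma_ae^{\xi_a}\le j/t$. By (F1),

$$j\,\mathrm{KL}(w/j\|\sigma)\ge\xi\cdot w-j\log(j/t)\ge J^*-\sum_{a\in B}\beta_ak_a.$$

Every $a\in B$ has $k_a>(j-|k|)\pi_a$, which completes the proof. □

### Changing the sampling policy

The next lemma is the source of the factor $\sqrt H$.

**Lemma 2.** *Assume $d_{\min}>0$. Let $R$ be a kernel and $\sigma$ a positive policy with $\Delta=\mathrm{KL}(P^{\pi_e}\|R^\sigma)<\infty$. For a set $X_0$ of pairs, put*

$$G=\frac1H\sum_{x\in X_0}d(x),\qquad b(s,a)=\Big(\log^+\frac{\sigma(a|s)}{\pi_e(a|s)}+\frac1H\Big)\mathbf 1_{X_0}(s,a).$$

*Then $U:=\max_\pi\log\mathbb E_{R^\pi}e^{b(\tau)}\lesssim\sqrt H\,\kappa\,(\Delta+G)$.*

*Proof.* By backward induction, the maximum over history-dependent policies is attained by a deterministic Markov policy $\pi$. Write $a_s$ for its action at $s$. We construct a kernel $Q$ and a function $b_1$ to which (1) can be applied.

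*Step 1: an intermediate policy.* Let $u(s)=(\sigma(a_s|s)-\pi_e(a_s|s))^+$ if $(s,a_s)\in X_0$, and let $u(s)=0$ otherwise. Define $\sigma'(a_s|s)=\pi_e(a_s|s)+u(s)$, and divide the remaining mass among the other actions in proportion to $\pi_e$. Then

$$b(s,a_s)=\log\frac{\sigma'(a_s|s)}{\pi_e(a_s|s)}+\frac{\mathbf 1_{X_0}(s,a_s)}H.\tag{5}$$

At each state, $\mathrm{KL}(\pi_e\|\sigma')$ is either zero or the divergence between $\pi_e$ and $\sigma$ after merging all actions other than $a_s$. By the chain rule, $\mathrm{KL}(P^{\pi_e}\|R^{\sigma'})\le\Delta$.

If $u(s)>0$, put $\eta=\sqrt{\sigma(a_s|s)}-\sqrt{\pi_e(a_s|s)}$. Then

$$u(s)=\eta^2+2\eta\sqrt{\pi_e(a_s|s)}\le2\sqrt H\,\eta^2+\pi_e(a_s|s)/\sqrt H.$$

By (F2) and the chain rule,

$$\sum_sd(s)u(s)\le\sqrt H\,(2\Delta+G).\tag{6}$$

*Step 2: a potential.* Throughout, $e=(s,a,y)$ and $x=(s,a)$. Put $p(e)=\pi_e(a|s)P(y|x)$ and $p'(e)=\sigma'(a|s)R(y|x)$. By (F2) and the chain rule,

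$$\sum_ed(s)\big(\sqrt{p(e)}-\sqrt{p'(e)}\big)^2\le\Delta.\tag{7}$$

Let $d'$ be the visit probabilities under $R^{\sigma'}$. On states and edges define $\mu=d+d'$ and $\rho=d'/\mu$, omitting edges with $\mu(e)=0$ from sums that involve $\rho(e)$. We have $\rho(s_I)=1/2$, and we set $\rho(\bot)=1/2$.

The value $\rho(s)$ is the $\mu$-weighted mean of $\rho(e)$ over the edges leaving $s$. For $s\ne s_I$ it is also the mean over the edges entering $s$. Consequently,

$$\sum_e\mu(e)(\rho(e)-\rho(s))^2=\sum_e\mu(e)(\rho(e)-\rho(y))^2,$$

because both sides equal $\sum_e\mu(e)(\rho(e)-\frac12)^2-\sum_s\mu(s)(\rho(s)-\frac12)^2$. Each term on the left satisfies

$$\mu(e)(\rho(e)-\rho(s))^2=\Big(\frac{d(s)d'(s)}{\mu(s)}\Big)^2\frac{(p(e)-p'(e))^2}{\mu(e)}\le2d(s)\big(\sqrt{p(e)}-\sqrt{p'(e)}\big)^2.$$

Here we used $dd'/\mu\le\min(d,d')$ at $s$, and $\mu(e)\ge\min(d(s),d'(s))\,(p(e)+p'(e))$. With (7), this gives

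$$\sum_e\mu(e)(\rho(y)-\rho(s))^2\le8\Delta.\tag{8}$$

Define $g=\min\{1,3(1-\rho)\}$ on states and on $\bot$. Then $g>0$, $g(s_I)=g(\bot)=1$, and $d'(s)g(s)\le3d(s)$.

If $g(s)<1$, then $d'(s)>2d(s)$, so $\mu(s)\lesssim(\sqrt{d'(s)}-\sqrt{d(s)})^2$. By (F2), the edges that touch such states have total $\mu$-mass $O(H\Delta)$. Only these edges can have $g(y)\ne g(s)$. The Cauchy–Schwarz inequality and (8) give

$$\sum_e\mu(e)\,|g(y)-g(s)|\lesssim\sqrt H\,\Delta.\tag{9}$$

*Step 3: nearly normalized weights.* Put

$$z(e)=\frac{p'(e)\,g(y)}{\pi_e(a|s)\,g(s)},\qquad Z(x)=\sum_yz(e),\qquad V=\sum_xd(x)\,|Z(x)-1|.$$

Since $\sum_a|\sigma'(a|s)-\pi_e(a|s)|=2u(s)$,

$$V\le2\sum_sd(s)u(s)+\sum_e\frac{d(s)p'(e)}{g(s)}\,|g(y)-g(s)|.$$

If $g(s)<1$, then $d(s)/g(s)=\mu(s)/3\le d'(s)$, so the fraction is at most $\mu(e)$. If $g(s)=1$, the fraction is at most $2\mu(e)+2d(s)(\sqrt{p(e)}-\sqrt{p'(e)})^2$. Since $|g(y)-g(s)|\le1$, bounds (6), (7) and (9) yield

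$$V\lesssim\sqrt H\,(\Delta+G).\tag{10}$$

*Step 4: applying (1).* Define $b_0=\log^+Z$ and $b_1=b_0+\mathbf 1_{X_0}/H$, and let

$$Q(y|x)=z(e)e^{-b_0(x)}+(1-Z(x))^+\,\mathbf 1\{y=\bot\}.$$

This is an admissible kernel, and

$$Q(y|x)\,e^{b_0(x)}=z(e)+(1-Z(x))^+\,\mathbf 1\{y=\bot\}.\tag{11}$$

The factors $g(y)/g(s)$ cancel along every episode. By (5) and (11), it follows that $\log\mathbb E_{Q^\pi}e^{b_1}\ge U$. The same cancellation gives

$$\mathrm{KL}(P^{\pi_e}\|Q^{\pi_e})\le\mathrm{KL}(P^{\pi_e}\|R^{\sigma'})+\sum_xd(x)b_0(x)\le\Delta+V.$$

It remains to bound $\mathbb E_{Q^{\pi_e}}e^{b_1}$. Let $F(\tau)\in[0,1]$ be the number of visits to $X_0$ divided by $H$. Its mean under $P^{\pi_e}$ is $G$, so by (F2) its mean under $R^{\sigma'}$ is at most $2G+2\Delta$.

Expand the expectation using (11). The terms that use $z$ at every step contribute

$$\mathbb E_{R^{\sigma'}}e^F\le1+2\,\mathbb E_{R^{\sigma'}}F\le1+4G+4\Delta.$$

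Every other term uses $z$ until it reaches some pair $x=(s,a)$, and then ends through the second term of (11). The prefixes that reach $s$ have total weight $d'(s)g(s)\le3d(s)$, and $e^F\le3$. These terms therefore contribute at most $9V$.

Now (1) gives $U\le\kappa(4G+5\Delta+10V)$, and (10) finishes the proof. □

### Proof of Theorem 5.1(b)

Put $\ell=E\log^2(N/\delta)$ and $p(e)=\pi_e(a|s)P(y|x)$. For edge probabilities $\bar p$ and a count vector $v$, let

$$I_{\bar p}(v)=\sum_ev(e)\log\frac{v(e)}{v(s)\,\bar p(e)}.$$

Draw at most $N$ independent episodes under $\bar p$. Revealing the layers in order shows that the probability of a count vector $v$ is a product of one multinomial probability per state. By (F3),

$$(N+1)^{-E}e^{-I_{\bar p}(v)}\le\Pr\nolimits_{\bar p}[v]\le e^{-I_{\bar p}(v)}.\tag{12}$$

Call $m$ *typical* if $|m(s)-nd(s)|\le nd(s)/8$ for all $s$, and $I_p(m)\le E\log(N+1)+\log(2/\delta)$. The first condition fails with probability at most $\delta/2$, by Chernoff bounds and (3). The same holds for the second, by (12) and a union bound over count vectors.

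We show that every typical $m$ passes. By (4), the success probability is then at least $(1-\delta)/(1+2\delta)\ge1-3\delta$. Fix a typical $m$, and fix $k\le w$ with $W=W(k,w)>1+\delta$.

*Step 1: a model fitted to the pool.* Put $\omega=m+w$ and

$$\bar p(e)=\frac{\omega(e)+d(e)}{\omega(s)+d(s)}.$$

Factor $\bar p(e)=\sigma(a|s)R(y|x)$, and let $\Delta=\mathrm{KL}(P^{\pi_e}\|R^\sigma)$. The policy $\sigma$ is positive. The vector $\omega+d$ has equal inflow and outflow at each state other than $s_I$, so the visit probabilities of $R^\sigma$ are $(\omega+d)/(N+1)$. Moreover,

$$I_{\bar p}(\omega)\le\sum_s\omega(s)\log\Big(1+\frac{d(s)}{\omega(s)}\Big)\le H\le E.\tag{13}$$

If $p(e)>0$, then $p(e)/\bar p(e)\le(N+1)/d(s)\le(N+1)^2$, by (3).

*Step 2: a typical $m$ is unlikely under a distant model.* We claim that

$$n\Delta\lesssim I_{\bar p}(m)+\ell.\tag{14}$$

For scalars let $D(t\|t')=t\log(t/t')-t+t'$. Comparing the limits as $t/t'\to0,1,\infty$ shows that

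$$D(t\|t')\asymp(\sqrt t-\sqrt{t'})^2\,\big(1+\log^+(t/t')\big).$$

It follows that, for $t,t'>0$ and $\hat t\ge0$,

$$D(t\|t')\lesssim D(\hat t\|t')+\big(1+\log^+(t/t')\big)\,D(\hat t\|t).$$

Indeed, if $\hat t\ge t/2$ or $t'\ge t$, then $1+\log^+(t/t')\le2(1+\log^+(\hat t/t'))$, and the triangle inequality for square roots applies. Otherwise $(\sqrt t-\sqrt{t'})^2\le t\lesssim(\sqrt{\hat t}-\sqrt t)^2$.

Apply this with $t=p(e)$, $t'=\bar p(e)$ and $\hat t=m(e)/m(s)$. If $t=0$, then $\hat t=0$ by typicality, so $D(t\|t')=D(\hat t\|t')$. Multiply by $nd(s)\le\frac87m(s)$ and sum over edges. The result is $n\Delta\lesssim I_{\bar p}(m)+I_p(m)\log(N+1)$, which proves (14).

*Step 3: the pairs responsible for the weight.* Call $s$ *scarce* if $w(s)<nd(s)/2$. Under $R^\sigma$, a scarce state has visit probability at most

$$\frac{13n/8+1}{2n+1}\,d(s)\le\frac78\,d(s).$$

By (F2), the scarce states have total $d$-mass $O(H\Delta)$.

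Let $X_0$ contain every pair $x=(s,a)$ such that $s$ is scarce, or $k(s)>nd(s)/4$, or $k(x)>nd(x)/4$. Define $b$, $G$ and $U$ as in Lemma 2, and write $k(X_0)=\sum_{x\in X_0}k(x)$. At any state that is not scarce, the pairs in $X_0$ have total $d$-mass at most $4/n$ times their total $k$-count. Hence $nG\lesssim n\Delta+k(X_0)/H$. With (14), there is a universal $c_1>0$ such that

$$I_{\bar p}(m)+k(X_0)/H\ge c_1n(\Delta+G)-\ell.\tag{15}$$

Every pair $x=(s,a)\notin X_0$ satisfies

$$k(x)\le(w(s)-k(s))\,\pi_e(a|s)\quad\text{and}\quad k(x)\le\tfrac12w(s)\,\pi_e(a|s).\tag{16}$$

If $X_0$ were empty, the second inequality and a Chernoff bound would give $1/W\ge1-Ee^{-nd_{\min}/16}$. By (3), this contradicts $W>1+\delta$. Therefore $G\ge d_{\min}/H$.

Let $J=\sum_sw(s)\,\mathrm{KL}\big(w(s,\cdot)/w(s)\,\|\,\sigma(\cdot|s)\big)$. Apply Lemma 1 at each state. By the first inequality in (16), only pairs in $X_0$ enter its sum, so

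$$\log W\le J+b\cdot k-k(X_0)/H+O(\ell).\tag{17}$$

*Step 4: the probability of the run.* Fix a reward-blind algorithm. The conditional law of the edge sequences given $\omega$ is the same in every model under which $\omega$ is possible. We compute it under $\bar p$, using the tapes of Appendix B.

Given the past, each online episode has $\mathbb Ee^{b(\tau)}\le e^U$. By Markov's inequality, the online run has counts $k$ with probability at most $e^{TU-b\cdot k}$. This event depends only on the outcome tapes.

The working half has counts $w$ only if, for each $s$, the first $w(s)$ entries of the action tape have counts $w(s,\cdot)$. This event is independent of the previous one. By (F3), its probability is at most $e^{-J}$.

The screening half is independent of both events. Using (12) for $m$, and (12) and (13) for $\omega$, we obtain

$$\log q(m,k,w)\le-I_{\bar p}(m)+TU-b\cdot k-J+O(\ell).\tag{18}$$

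*Step 5: combining the bounds.* Add (17) and (18), and apply (15):

$$\log(qW)\le TU-c_1n(\Delta+G)+O(\ell).$$

For large $c_0$, Lemma 2 and the first term of (3) give $TU\le\frac12c_1n(\Delta+G)$. The second term of (3) then gives

$$\log(qW)\le-\frac{c_1nd_{\min}}{2H}+O(\ell)\le\log\delta-2E\log(N+1).$$

This is (2), so $m$ passes. □

## D Lower Bound Proofs

**Lemma 3.** *On every log, the output of an exact evaluator almost surely visits each pair no more often than the log does.*

*Proof.* Fix a log $\mathcal D$. For each pair $x$, choose a finite set $O_x$ of at least two outcomes that includes those logged at $x$. Consider environments $Q$ whose outcome laws have supports exactly $O_x$. They give $\mathcal D$ positive probability. By exactness, the output on $\mathcal D$ almost surely uses only these outcomes.

Let $h$ be a transition sequence that is output on $\mathcal D$ with probability $\theta>0$. Let $n_{\mathcal D}(x,o)$ and $n_h(x,o)$ count the occurrences of outcome $o$ at $x$. Let $\gamma>0$ be the product of the logged action probabilities. Exactness gives, for all such $Q$,

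$$\theta\gamma\prod_{x,o}Q(o|x)^{n_{\mathcal D}(x,o)}\le\Pr\nolimits_Q[\text{output }h]\le\prod_{x,o}Q(o|x)^{n_h(x,o)}.$$

Send one $Q(o|x)$ to zero, keeping the others bounded away from zero. This forces $n_h(x,o)\le n_{\mathcal D}(x,o)$. Now sum over $o$. □

**Proof of Theorem 6.1.** Choose $(Q,\pi,b)$ that violates (1) with constant $K$. Put

$$U=\log\mathbb E_{Q^\pi}e^b,\qquad\Lambda=\log\mathbb E_{Q^{\pi_e}}e^b,\qquad\Delta=\mathrm{KL}(P^{\pi_e}\|Q^{\pi_e}).$$

Then $2\epsilon:=U-K(\Lambda+\Delta)>0$. Make $Q$ an environment by giving each edge its reward law under $P$, or an arbitrary law if $P$ gives that edge probability zero.

Let $k$ and $\omega$ be the counts of the output and of the log. Exactness and Lemma 3 give

$$\alpha(Q)\,e^{TU}=\mathbb E_Q[e^{b\cdot k};\text{ success}]\le\mathbb E_Qe^{b\cdot\omega}=e^{N\Lambda}\le e^{KT\Lambda}.$$

Let $\mathcal L$ be the log-likelihood ratio of $P$ to $Q$ for the data. Under $P$, it is a sum of $N\le KT$ independent bounded variables with mean $\Delta$. We have

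$$\alpha(P)\le\Pr\nolimits_P[\mathcal L>KT\Delta+\epsilon T]+e^{KT\Delta+\epsilon T}\alpha(Q).$$

By Hoeffding's inequality, the first term is at most $e^{-c'T}$ for some $c'>0$. The second is at most $e^{-\epsilon T}$. □

**Proof of Theorem 6.2.** Here $C=1/d_{\min}=2$, so $\kappa=2$. Name the actions $+$ and $-$. Let $\mathbb A$ choose one of them by a fair coin and play it forever. Put $L=H-1$.

Consider the zero-reward environments in which, at layers $1,\dots,L$, action $a$ continues the episode with probability $t_a$. The environment $P$ is $t_+=t_-=1$. Let $f_a(t_+,t_-)$ be the probability that the evaluator outputs $T$ full-length episodes using only action $a$.

There are finitely many logs, so $f_a$ and $\alpha$ are polynomials. Exactness gives

$$f_a(t_+,t_-)=\tfrac12\,\alpha(t_+,t_-)\,t_a^{TL}\tag{19}$$

on $[0,1]^2$, and hence on $\mathbb C^2$.

Put $\eta=T/N$, and take $(t_+,t_-)=(\zeta,1/\zeta)$ with $|\zeta|=e^{\pm\eta}$. The polynomials giving the probabilities of single episodes then have absolute values that sum to at most

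$$(\cosh\eta)^L+\sum_{h=1}^L(\cosh\eta)^{h-1}(1+\cosh\eta)\le2He^{L\eta^2/2}.$$

The polynomial $f_a$ is a combination of the probabilities of logs, with coefficients in $[0,1]$. Thus $|f_a|\le(2H)^Ne^{NL\eta^2/2}$.

On each of the two circles, one action has $|t_a|=e^\eta$. Using that action in (19) gives

$$|\alpha(\zeta,1/\zeta)|\le2(2H)^Ne^{NL\eta^2/2-TL\eta}=2(2H)^Ne^{-LT^2/(2N)}.$$

The function $\zeta\mapsto\alpha(\zeta,1/\zeta)$ is holomorphic on the annulus between the circles. By the maximum modulus principle, the same bound holds at $\zeta=1$.

If $\alpha(P)\ge1/2$, then $LT^2/(2N)\le\log4+N\log(2H)\le N\log(8H)$, which is the claim. □
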